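# A Sharp Narrow-Band Limit on Buck Converter Regulation in Plug-and-Play DC Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract**—Topology invariant stability certificates can force a regulated load to be slowed down. This paper determines, in the narrow-band limit, how much of that loss is unavoidable. We consider identical averaged buck converters with a common linearization point, stiff sources, and RL lines with a common time constant $\tau$. The networks keep a fixed margin from maximum loadability, and the input capacitor is too small to stabilize an ideal constant power load. Among all rational compensators with integral action that are stable on every such network, the best sensitivity on the band $[0,\Omega]$ is $(2\kappa+o(1))\exp(-\pi\ell/(2\Omega\tau))$ as $\Omega\to0$. Here $\kappa$ is the loadability margin, and $\ell$ is the length at which an explicit integral operator loses positivity. Under the phase condition of Chevalier et al., the best sensitivity is only linear in $\Omega$. That certificate can therefore be improved exponentially, up to the stated limit and no further. A limit of the same exponential form holds on a single known line with two separately designed converters, provided that either may be unplugged.

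## I. Introduction

A converter which holds its output voltage constant presents a negative incremental conductance $-g$ to its supply. On inductive lines this can cause oscillations. The difficulty is greatest in plug-and-play microgrids, where the designer of the converter does not know the network.

A large input capacitor is one remedy. For lines with time constant $\tau$, a capacitance of about $g\tau$ is enough [2], [3]. With a smaller capacitor, the controller must give up some regulation. Chevalier et al. [1] certify stability for arbitrary topologies by requiring all component admittances to lie in a common half plane at each positive frequency. In one of their examples, raising $\tau$ from 1 ms to 6 ms forces a twentyfold cut in compensator gain. This leaves open whether the loss is due to the compensator, to the certificate, or to topology invariance itself.

Other certificates use the strength of the lines [3], [4] or richer multipliers [5], [6]. They are sufficient conditions, and do not bound what a still better certificate might allow. Recent limitation results concern a prescribed controller structure [7], a given network [8], or strings of subsystems [9].

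The closest methods come from classical feedback and circuit theory. Tannenbaum [10] treated uncertain gains by conformally mapping a slit plane, and Yan and Anderson [11] combined a gain margin with sensitivity minimization. Blondel [12] relates simultaneous stabilization to omitted values of analytic functions. The Bode–Fano bound [13] limits passive matching over a band, and [14] bounds the passive approximation of non-passive responses. To our knowledge, none of these works determines the best band-limited regulation compatible with topology invariant stability.

For the model of Section II, our contributions are the following.

1. We find the best sensitivity compatible with topology invariant stability as the band narrows, with the exact exponent and prefactor (Theorem 1). The lower bound applies to every valid certificate.
2. We find the corresponding optimum under the phase condition of [1] at nominal gain. It is exponentially worse (Theorem 2).
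3. We show that one converter on a known line faces no limit, while two converters that may be unplugged already face an exponential one (Theorem 3).

Section II states the model and the problem. Sections III, IV and V prove the three results. Section VI discusses their scope, and Section VII concludes.

## II. Technical Background

This section recalls the load model of [1] and reduces network stability to a scalar condition. RHP means the open right half plane, and $RH^\infty$ is the set of proper, stable, real-rational functions.

### A. DC Load Model

The buck converter has inductance $L$, capacitance $C$, load $R$, duty cycle $D$ and input capacitor $C_f>0$. Put
$$g=\frac{D^2}{R},\qquad d(s)=1+\frac{sL}{R}+s^2LC,\qquad y_D(s)=\frac{1+sRC}{d(s)}.$$
With compensator $G_c$, the loop gain is $P_0G_c/d$ for a constant $P_0>0$. The sensitivity $S=(1+P_0G_c/d)^{-1}$ is the factor by which feedback reduces output voltage disturbances on a stiff supply. The input admittance [1] is
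$$Y=sC_f-g+g(1+y_D)S .$$

From now on, time is measured in units of $\tau$ and admittance in units of $g$. Let $c=C_f/(g\tau)$. The load enters the network equations through
$$F:=(1+s)Y=F_0+WS,\tag{1}$$
where
$$F_0=cs^2-(1-c)s-1,\qquad W=(1+s)(1+y_D).$$
The function $W$ has no zeros or poles in the closed RHP. It satisfies $W(0)=2$, and $W=s+O(1)$ at infinity. In open loop, $F$ equals $F_\infty:=F_0+W=cs^2+cs+O(1)$.

**Definition 1.** A compensator is *admissible* if it is proper and real-rational, internally stabilizes the converter on a stiff supply, and gives $S(0)=0$.

The plant is stable, so the stabilizing compensators correspond to $S=1-P_0Q/d$ with $Q\in RH^\infty$. Admissible compensators therefore correspond exactly to the real-rational functions $F$ with no poles in the closed RHP and
$$F(0)=-1,\qquad F=F_\infty+O(1/s)\quad(s\to\infty).\tag{2}$$

### B. Network Model

**Assumption 1.** Sources are stiff, and all lines are RL lines with time constant $\tau$. All converters have the same hardware and linearization point. Except in Section V, they have the same compensator. Finally, $0<c<1$.

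Let $\mathbf G\succ0$ be the line conductance matrix, with the sources grounded and unloaded junctions eliminated. Let the diagonal matrix $\mathbf N$ count the converters at each bus. The nodal admittance matrix is $(\mathbf G+F\mathbf N)/(1+s)$. Let $\mu_i>0$ be the eigenvalues of $\mathbf G^{-1}\mathbf N$. With an admissible compensator, the network is stable if and only if
$$1+\mu_iF(s)\neq0\quad\text{for all } i \text{ and all } \operatorname{Re}s\ge0.\tag{3}$$

Since $F(0)=-1$, maximum loadability occurs at $\max_i\mu_i=1$. As in [1], we stay away from this point. Fix $\rho\in(0,1)$ and put $\kappa=1/\rho-1$.

**Definition 2.** An admissible compensator is *plug-and-play* if every network with $\max_i\mu_i\le\rho$ is stable.

A single line of suitable length realizes any $\mu\in(0,\rho]$. By (3), a compensator is therefore plug-and-play if and only if
$$F(s)+1/\rho\notin(-\infty,0]\quad\text{for all }\operatorname{Re}s\ge0.\tag{4}$$

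Write $\|f\|_\Omega=\max_{|\omega|\le\Omega}|f(j\omega)|$. We call the segment $[-j\Omega,j\Omega]$ *the band*.

**Problem 1.** Determine $\varepsilon^*(\Omega)=\inf\|S\|_\Omega$, where the infimum is over all plug-and-play compensators.

In asymptotic statements $\Omega\to0$, while the hardware, $\tau$ and $\rho$ are fixed.

## III. The Regulation Limit

We first turn Problem 1 into an approximation problem for positive real functions. We then identify the constant which governs it, and prove matching lower and upper bounds.

### A. Reduction to Positive Real Functions

The following square root is the slit-plane map of [10]. Define
$$a=\frac{1-c}{\kappa},\qquad b=\sqrt{\frac c\kappa},\qquad r_0(s)=\sqrt{1-as+b^2s^2}-bs,\tag{5}$$
where $r_0$ is taken near $s=0$, with $r_0(0)=1$. Then $F_0+1/\rho=\kappa(bs+r_0)^2$.

**Lemma 1.** *For a plug-and-play compensator,*
$$F+1/\rho=\kappa(bs+r)^2,\tag{6}$$
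*where $r$ is analytic on the closed RHP and at infinity, $\operatorname{Re}r>0$ there, and $r(0)=1$. Near the origin,*
$$WS=\kappa\,(r-r_0)(r+r_0+2bs).\tag{7}$$

*Proof.* By (4), the principal square root of $(F+1/\rho)/\kappa$ is analytic and has positive real part on the closed RHP. By (2), it equals $bs+b/2+O(1/s)$ at infinity. Subtracting $bs$ leaves a bounded function $r$ whose real part is positive on the imaginary axis, and hence in the RHP. Identity (7) follows from (1). ∎

In particular, at any point of the band where $r-r_0=o(1)$,
$$|S|=(\kappa+o(1))\,|r-r_0|.\tag{8}$$

### B. The Critical Length

Write $r_0=1+\sum_{n\ge1}\gamma_ns^n$, and define the entire function
$$k(t)=\sum_{n\ge1}\gamma_n\frac{t^{n-1}}{(n-1)!}.$$
Let $(J_Tx)(t)=\int_0^tx$ on $L^2[0,T]$. Since $\|J_T^n\|\le T^n/n!$, any function analytic at $0$ can be applied to $J_T$. For real $x$, put
$$Q_T[x]=\langle r_0(J_T)x,x\rangle=\int_0^Tx^2+\frac12\int_0^T\!\!\int_0^Tk(|t-t'|)\,x(t)x(t')\,dt\,dt'.$$

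**Definition 3.** The *critical length* is $\ell=\sup\{T:Q_T\ge0\}$.

Thus $\ell$ is the first length at which the kernel $k(|t-t'|)$ has the eigenvalue $-2$. It depends only on $c$ and $\rho$.

We use Sarason's interpolation theorem [15] for the inner function $e^{-Tz}$, in the following form.

**Theorem S.** *Let $\phi$ have real Taylor coefficients and be analytic on $|s|\le1/\xi_0$. If $\|\phi(J_T)\|\le1$, there is an analytic function $f$ on the RHP, real on the real axis, such that $|f|\le1$ and $e^{Tz}(f(z)-\phi(1/z))$ is bounded on $\operatorname{Re}z>\xi_0$.*

We apply it to functions $\phi=(h-1)/(h+1)$. The norm condition then holds whenever $h(J_T)+h(J_T)^*\succeq0$. Fix $\xi_0\ge1$ so that $r_0$ is analytic and $|r_0-1|<1/2$ on $|s|\le3/\xi_0$.

**Lemma 2.** *The following statements hold.*

1. *$0<\ell<\infty$.*
2. *There is a smooth real function $x$ on $[0,\ell]$ with $Q_\ell[x]=0$, $x(0)=1$ and $x(\ell-t)=\sigma x(t)$, where $\sigma=\pm1$.*
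3. *There is $\gamma>0$ such that $Q_{\ell-\delta}[y]\ge\gamma\delta\|y\|^2$ for all $y$ and all small $\delta>0$.*

*Proof.* Clearly $Q_T\ge0$ for small $T$. Suppose that this holds for all $T$. Theorem S with $h=r_0$ gives functions $f_T$. By the maximum principle,
$$|f_T(z)-\phi(1/z)|\le2e^{-T(\operatorname{Re}z-\xi_0)}\qquad(\operatorname{Re}z>\xi_0).$$
By Montel's theorem, $\phi(1/z)$ extends to the RHP with modulus below one. So $r_0$ extends to the RHP with positive real part, and $(r_0+bs)^2=1-as+b^2s^2$ has no zeros there. This is false because $a>0$. Statement 1 follows.

After rescaling to a fixed interval, $Q_T$ is the identity plus a compact operator which depends smoothly on $T$. Hence $Q_\ell\ge0$, and $Q_\ell$ has a nonzero null vector $x$. Write $K(t)=k(|t|)$ and extend $x$ by zero. Then $K*x=-2x$ on $[0,\ell]$, and this equation shows that $x$ is smooth on $[0,\ell]$.

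We claim that $x$ cannot vanish at both endpoints. Suppose that it does. Differentiating the convolution shows that $y=x'$ is also a null vector. With $J=J_\ell$ and $A=r_0(J)$, we then have
$$A^*x=-Ax,\qquad A^*y=-Ay,\qquad Jy=x,\qquad J^*y=-x.$$
For an operator $M$, let $[M]=\langle My,x\rangle-\langle Mx,y\rangle$. These relations and $AJ=JA$ give
$$[I]=[A^2]=0,\qquad [AJ]=2\langle Ax,x\rangle=0,\qquad [J]=2\|x\|^2.$$
But (5) implies $A^2+2bAJ+aJ-I=0$. Hence $2a\|x\|^2=0$, which proves the claim.

Next, dilate $x$ unitarily to $[0,\lambda\ell]$. The value of $Q_{\lambda\ell}$ on the dilated function is
$$\|x\|^2+\frac\lambda2\iint K(\lambda(t-t'))\,x(t)x(t')\,dt\,dt'.$$
Since $K'$ is odd, the derivative at $\lambda=1$ equals
$$\frac12\langle K*x,x\rangle+\int_0^\ell t\,x\,(K*x)'\,dt=-\|x\|^2-2\int_0^\ell t\,xx'\,dt=-\ell\,x(\ell)^2 .$$
The form is invariant under $t\mapsto\ell-t$, so the derivative also equals $-\ell\,x(0)^2$. By the claim, $x(0)\neq0$ for every nonzero null vector. The null space is therefore one-dimensional, which gives statement 2. Its eigenvalue is simple, isolated, and has a strictly negative derivative in $T$. This gives statement 3. ∎

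### C. The Lower Bound

Put $H=\pi/(2\Omega)$. The function
$$s(z)=\Omega\cot(\Omega z)\tag{9}$$
maps the strip $0<\operatorname{Re}z<H$ conformally onto the RHP. The line $\operatorname{Re}z=H$ goes to the interior of the band. The line $\operatorname{Re}z=0$ goes to the imaginary axis outside the band. On $|\operatorname{Re}w|\le\pi/2$, the function $\cot w-1/w$ is bounded and analytic, and it vanishes at $0$. Therefore
$$s(z)-1/z=O\big(\min(\Omega,\Omega^2|z|)\big)\qquad(|\operatorname{Re}z|\le H).\tag{10}$$

**Lemma 3.** *Uniformly over the functions $r$ of Lemma 1,*
$$\|r-r_0\|_\Omega\ge(2-o(1))\,e^{-\ell H}.$$

*Proof.* Take $x$ from Lemma 2 and define
$$X(z)=\int_0^\ell x(t)e^{-zt}dt,\qquad \Psi(z)=X(z)X(-z),\qquad m(z)=\Big(\frac{\Omega z}{\sin\Omega z}\Big)^2 .$$
The symmetry of $x$ gives $X(-z)=\sigma e^{\ell z}X(z)$. Two integrations by parts then give
$$z^2\Psi(z)=\sigma e^{\ell z}\big(1-\sigma e^{-\ell z}+O(1/|z|)\big)^2\qquad(\operatorname{Re}z\ge0,\ |z|\ge1).\tag{11}$$

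Consider the functional
$$\mathcal I(f)=\operatorname{Re}\frac1{2\pi}\int_{-\infty}^{\infty}f(s(z))\,m(z)\Psi(z)\,d\nu,\qquad z=\xi+j\nu .$$
The weight $m$ decays exponentially in $|\nu|$. By Cauchy's theorem, $\mathcal I(r)$ is independent of $\xi\in[0,H]$. For small $\Omega$, (10) shows likewise that $\mathcal I(r_0)$ is defined and independent of $\xi\in[\xi_0,H]$. We evaluate these integrals on three lines.

*The line $\xi=0$.* Here $m>0$ and $\Psi=|X|^2$. Hence $\mathcal I(r)\ge0$.

*The line $\xi=H$.* Here $|m/z^2|=\Omega^2/\cosh^2(\Omega\nu)$, whose integral is $2\Omega$. By (11), $|z^2\Psi|=(1+o(1))e^{\ell H}$. Thus
$$-\mathcal I(r_0)\le\mathcal I(r)-\mathcal I(r_0)\le(1+o(1))\,\frac\Omega\pi\,e^{\ell H}\,\|r-r_0\|_\Omega.\tag{12}$$

*The line $\xi=\xi_0$.* The Laplace transform of $k$ is $r_0(1/z)-1$. Parseval's identity therefore gives
$$\frac1{2\pi}\int r_0(1/z)\Psi(z)\,d\nu=Q_\ell[x]=0.$$
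We subtract this from $\mathcal I(r_0)$. By (10) and the bound $m-1=O(\min(1,\Omega^2|z|^2))$,
$$r_0(s(z))\,m(z)-r_0(1/z)=m(z)-1+O\big(\min(\Omega,\Omega^2|z|)\big).$$
Write $m-1=\Omega^2z^2q(\Omega z)$, where $q(w)=\sin^{-2}w-w^{-2}$. On this line, (11) reads
$$z^2\Psi=\sigma e^{\ell z}-2+\sigma e^{-\ell z}+O(1/|z|).$$
Integrating the error terms, we obtain
$$\mathcal I(r_0)=\operatorname{Re}\frac{\Omega^2}{2\pi}\int q(\Omega z)\big(\sigma e^{\ell z}-2+\sigma e^{-\ell z}\big)d\nu+O\big(\Omega^2\log\tfrac1\Omega\big).$$
Since $q'$ is uniformly integrable on the vertical lines concerned, one integration by parts shows that the exponential terms contribute $O(\Omega^2)$. Since $q=-(\cot w-1/w)'$, we have $\int q(\Omega z)\,d\nu=2/\Omega$. Hence
$$\mathcal I(r_0)=-(2+o(1))\,\Omega/\pi .$$
Substitution in (12) completes the proof. ∎

### D. Attaining the Bound

**Lemma 4.** *For small $\Omega$, there is a function $r$ which is analytic in the RHP and across the interior of the band, is real on the positive real axis, and has positive real part in the RHP, such that*
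$$|r(j\omega)-r_0(j\omega)|\le(2+o(1))\,e^{-\ell H}\qquad(|\omega|<\Omega).$$

*Proof.* We first account for the difference between $s(z)$ and $1/z$. Let
$$E(z)=r_0(s(z))-r_0(1/z).$$
This function is bounded and analytic on $\{|\operatorname{Re}z|\le H,\ |z|\ge\xi_0/2\}$. By (10), it is $O(\Omega^2)$ on $\xi_0/2\le|z|\le\xi_0$. Split its Laurent series as
$$E(z)=E_-(1/z)+E_+(z),$$
where the first term contains the negative powers. Then $E_-=O(\Omega^2)$ on $|s|\le1/\xi_0$. The function $E_+$ is bounded and analytic on the whole strip $|\operatorname{Re}z|\le H$, and it is $O(\Omega^2)$ on $|z|\le\xi_0$.

For imaginary $z$ with $|z|\ge\xi_0$, both $s(z)$ and $1/z$ are imaginary. Only the even part of $r_0$ then contributes to $\operatorname{Re}E$. That part is an analytic function of $s^2$, and
$$s(z)^2-z^{-2}=\Omega^2\big(\cot^2(\Omega z)-(\Omega z)^{-2}\big)=O(\Omega^2).$$
Consequently $\operatorname{Re}E_+\ge-K_1\Omega^2$ on the whole imaginary axis, for some constant $K_1$.

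Put $h=r_0+E_--K_1\Omega^2$. Cauchy's estimates give $\|h(J_T)-r_0(J_T)\|=O(\Omega^2)$ for $T\le\ell$. By statement 3 of Lemma 2, there is a constant $K_2$ such that
$$h(J_T)+h(J_T)^*\succeq0\quad\text{for}\quad T=\ell-K_2\Omega^2 .$$
Let $f$ be given by Theorem S for this $T$ and $\phi=(h-1)/(h+1)$.

We next estimate $\Phi(z)=e^{Tz}(f(z)-\phi(1/z))$. Given $\eta>0$, choose $\xi_1\ge\xi_0$ so that $|\phi(1/z)|\le\eta$ for $|z|\ge\xi_1$ and all small $\Omega$. The function $\Phi$ is bounded on $\{\operatorname{Re}z>0,\ |z|>\xi_1\}$. Its boundary modulus is at most $1+\eta$ on the two imaginary rays, and at most $(1+\eta)e^{\ell\xi_1}$ on the semicircle. The harmonic measure of the semicircle tends to zero as $|z|\to\infty$. Since $\eta$ is arbitrary, $|\Phi|\le1+o(1)$ on $\operatorname{Re}z=H$.

On that line, $f$ and $\phi(1/z)$ are both $o(1)$. In particular, $p=(1+f)/(1-f)$ is analytic with positive real part in the RHP. Since $(\ell-T)H\to0$,
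$$|p(z)-h(1/z)|=\frac{2|f-\phi|}{|1-f|\,|1-\phi|}\le(2+o(1))\,e^{-\ell H}\qquad(\operatorname{Re}z=H).\tag{13}$$

Finally, define $r$ through (9) by
$$r(s(z))=p(z)+E_+(z)+K_1\Omega^2 .$$
On $\operatorname{Re}z=H$ we have $r-r_0=p(z)-h(1/z)$, so (13) is the required estimate. The real part of $r$ is bounded below in the strip. Its lower limit is nonnegative on the left boundary line, and it is close to one on the right boundary line. By the minimum principle, it is positive in the strip. ∎

We can now answer Problem 1 for narrow bands.

**Theorem 1.** *Under Assumption 1, with $\Omega$ in units of $1/\tau$,*
$$\boxed{\ \varepsilon^*(\Omega)=(2\kappa+o(1))\exp\Big(-\frac{\pi\ell}{2\Omega}\Big)\qquad(\Omega\to0).\ }\tag{14}$$
*In particular, $\varepsilon^*(\Omega)>0$ for every $\Omega>0$.*

*Proof.* For a plug-and-play compensator, $r-r_0$ vanishes at the origin. By continuity, $|r-r_0|$ equals the lower bound of Lemma 3 at some point of the band. Applying (8) at that point proves the lower bound in (14).

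For the upper bound, apply Lemma 4 with $\Omega+\Omega^3$ in place of $\Omega$. This changes $e^{-\ell H}$ by a factor $1+o(1)$, and makes $r$ analytic near the closed band. Lemma 6 in the Appendix replaces $r$ by the function of a plug-and-play compensator, with an arbitrarily small increase in error. Now apply (8).

The last assertion holds because $\varepsilon^*$ is nondecreasing. ∎

**Remark 1.** If $a=2b$, then $r_0=1-as$, $k=-a$ and $\ell=2/a$. The approximation problem is then the matching of a series RL load, and the exponent $\pi/(a\Omega)$ is the classical Bode–Fano exponent [13]. For all other parameters, $r_0$ has branch points in the RHP.

## IV. The Cost of the Phase Condition

We now compare (14) with the certificate of [1, Corollary 2]. For one converter type and one line type, its phase condition at nominal gain is
$$F(j\omega)\notin(-\infty,0]\qquad\text{for all }\omega>0.\tag{15}$$
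Let $\varepsilon_{\rm ph}(\Omega)$ be the infimum of $\|S\|_\Omega$ over plug-and-play compensators which satisfy (15). The certificate also requires (15) along a gain homotopy. Lower bounds on $\varepsilon_{\rm ph}$ therefore apply to every admissible design that it certifies.

### A. The Best Sensitivity Under the Phase Condition

**Theorem 2.** *Under Assumption 1, every plug-and-play compensator satisfying (15) obeys*
$$\|WS\|_\Omega\ge\min\{1,(1-c)\Omega\}\qquad\text{for all }\Omega>0.\tag{16}$$
*Moreover, $\varepsilon_{\rm ph}(\Omega)=\big(\tfrac{1-c}{2}+o(1)\big)\Omega$ as $\Omega\to0$.*

*Proof.* By (15), $1+\mu F$ has no imaginary zeros for $0<\mu<1$. Its numerator has constant degree and is Hurwitz for $\mu\le\rho$. It is therefore Hurwitz for all $\mu\in(0,1)$. Thus $F+1$ omits $(-\infty,0)$ on the closed RHP.

Near the origin, $F+1=\beta s^n(1+o(1))$ for some $n\ge1$. Taking $s>0$ shows that $\beta>0$. Along a small quarter circle from $\omega$ to $j\omega$, the argument of $F+1$ moves from $0$ to $n\pi/2+o(1)$ without reaching $\pi$. Hence $\operatorname{Im}F(j\omega)>0$ for small $\omega>0$.

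Suppose that $\|WS\|_\Omega<1$. By (1), $\operatorname{Re}F<0$ on the band. By (15), $\operatorname{Im}F(j\omega)$ cannot vanish for $0<\omega\le\Omega$. Therefore
$$0<\operatorname{Im}F(j\Omega)=-(1-c)\Omega+\operatorname{Im}(WS)(j\Omega).$$
This proves (16). The asymptotic lower bound follows from $W(0)=2$.

For the upper bound, fix $\delta>0$. Apply Lemma 5 in the Appendix to the constant $\delta$, with $\beta_0=c$ and a suitable $\beta_1$. It gives $\psi\in RH^\infty$ with $\operatorname{Re}\psi>0$ and $\psi(0)=\delta$, such that
$$F=-1+s(cs+\psi)$$
satisfies (2). On the closed RHP, $F+1$ is either zero or has argument in $(-\pi,\pi)$, so (4) holds. Also $\operatorname{Im}F(j\omega)=\omega\operatorname{Re}\psi(j\omega)>0$ for $\omega>0$, so (15) holds. Finally, $WS=s(1-c+\psi)$, which gives $\|S\|_\Omega\sim(1-c+\delta)\Omega/2$. Let $\delta\to0$. ∎

Inverting the two asymptotic laws and restoring physical units gives the following comparison.

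**Corollary 1.** *Under Assumption 1 and as $\varepsilon\to0$, the supremum of the bandwidths on which $|S|\le\varepsilon$ is achievable is asymptotic to*
$$\frac{2\varepsilon}{(1-c)\tau}\quad\text{under (15)},\qquad\qquad\frac{\pi\ell}{2\tau\log(1/\varepsilon)}\quad\text{under plug-and-play stability alone}.$$

### B. An Example with Inductive Lines

The gap is already visible at ordinary attenuation levels. Take the converter of [1, Table I] with $\tau=6$ ms, so that $c\approx0.870$. Let $\rho=0.1$. Apply the correction (18) of Lemma 5, with $\beta_0=1$, to
$$\psi(s)=\frac{(1-c)s^2}{s^2+s+6}.$$
Choose $\beta_1$ so that $F=F_0+s\tilde\psi$ satisfies (2). We check (4) in two frequency ranges.

- For $\omega\ge\sqrt8$, we have $\operatorname{Re}\psi(j\omega)\ge1-c$. The first correction term adds at least $8c/(8+N^2)$ to this real part, and the second can be made smaller than that. Hence $\operatorname{Im}F>0$.
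- For $0\le\omega\le\sqrt8$, we have $\operatorname{Im}\psi(j\omega)\le\omega$. Hence $\operatorname{Re}F+10\ge9-\omega^2\geq1$, up to an arbitrarily small correction.

For each $\mu\le0.1$, the argument of $F+1/\mu$ therefore changes by $2\pi$ along the imaginary axis. Its numerator has degree two more than its Hurwitz denominator, so all its zeros are stable. The design is plug-and-play.

For $\omega\le1$, these parameters give $|1+y_D|\ge2$. Up to an arbitrarily small correction,
$$|S(j\omega)|\le\frac{0.13\,\omega^3}{2(6-\omega^2)\sqrt{1+\omega^2}} .$$
Together with (16), this gives the following bandwidths.

| Attenuation | Any admissible compensator certified by (15) | This design |
|---|---|---|
| 40 dB | below 4.2 Hz | at least 26 Hz |
| 60 dB | below 0.42 Hz | at least 11 Hz |

## V. Converters on a Known Line

One might expect the limit to disappear when the network is known and each converter is tuned for it. This section shows that the freedom to unplug a converter is enough to retain it. Consider one bus fed through one line of normalized resistance $\mu$.

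We use the four-function case of Cartan's theorem [16], which builds on work of Bloch; see also [17, Ch. VIII].

**Theorem C.** *Consider a sequence of quadruples $(f_1,\dots,f_4)$ of zero-free analytic functions on the unit disc, each with $\sum_if_i=0$. Along a subsequence, either some ratio $f_i/f_l$ tends locally uniformly to $-1$, or there is an index $l$ for which all ratios $f_i/f_l$ are locally uniformly bounded.*

**Theorem 3.** *Let Assumption 1 hold, and let the line be fixed.*

1. *For one converter and $\mu<1$, stable admissible designs achieve arbitrarily small $\|S\|_\Omega$, for every $\Omega$.*
2. *Let $2\mu<1$. Allow two converters to have different admissible compensators, and require stability when either or both are connected. Let $\varepsilon_2(\Omega)$ be the infimum of $\max_i\|S_i\|_\Omega$. There are constants $K_3,K_4>0$ such that, for small $\Omega$,*
$$e^{-K_3/\Omega}\le\varepsilon_2(\Omega)\le e^{-K_4/\Omega}.$$

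*Proof.* Put $u_0=1+\mu F_0$. Both zeros of this quadratic lie in the RHP.

*Statement 1.* The function $u_\infty=1+\mu F_\infty$ has no zeros in the closed RHP, because $1/(\mu(1+s))+cs+y_D$ has positive real part there. Let $v=\log(u_0/u_\infty)$ on the band, with $v(0)$ real. By Mergelyan's theorem, $(1+s)^3v$ can be approximated uniformly on the band by real polynomials in $1/(1+s)$. We thus obtain $v_1\in RH^\infty$ arbitrarily close to $v$ on the band, with $v_1(0)=v(0)$ and $v_1=O(s^{-3})$.

Put $u=u_\infty(1+\theta_Nv_1/N)^N$, where $\theta_N\to1$ is chosen so that $u(0)=u_0(0)$. For large $N$, the function $u$ has no zeros in the closed RHP and is close to $u_0$ on the band. Then $F=(u-1)/\mu$ satisfies (2) and (3), and $WS=(u-u_0)/\mu$ is as small as desired.

*Statement 2.* The upper bound is Theorem 1 with $\rho=2\mu$. For the lower bound, put $u_i=1+\mu F_i$. The three stability requirements say that
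$$u_1,\qquad u_2,\qquad -1,\qquad 1-u_1-u_2\tag{17}$$
have no zeros in the RHP. These functions sum to zero.

Let $U=(u_1,u_2)$ and $U_*=(1-\mu,1-\mu)$, and use the maximum norm. At $U=U_*$, the four entries of (17) are nonzero and no two have ratio $-1$. Choose $\delta>0$ so that this remains true for $|U-U_*|\le2\delta$. Theorem C and Hurwitz's theorem then give the following property.

**(P)** The analytic maps $U$ on the unit disc for which (17) is zero-free and $|U(0)-U_*|\le2\delta$ form a locally uniformly bounded family.

We now propagate smallness from the band into the RHP, following an idea of Lehto and Virtanen [18]. Suppose that the lower bound fails. Then there is a sequence of designs with $\Omega\to0$ and $\Omega\log(1/\varepsilon)\to\infty$, where $\varepsilon=\max_i\|S_i\|_\Omega$. Put $U_0=(u_0,u_0)$ and, using (9),
$$M(\xi)=\sup_{\operatorname{Re}z=\xi}|U(s(z))-U_0(s(z))| .$$
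This function is continuous and log-convex on $(0,H]$, and $M(H)=O(\varepsilon)$. By (10), we can fix $\xi_2$ so that $|U_0-U_*|\le\delta$ for $\xi_2/2\le\operatorname{Re}z\le H$ and all small $\Omega$.

Let $\xi_*$ be the least $\xi\in[\xi_2,H]$ with $M(\xi)\le\delta$. Suppose that $\xi_*>\xi_2$. Then $M(\xi_*)=\delta$ and $\xi_*<H$. Put $\Delta=\frac12\min(\xi_*,H-\xi_*)$. Apply (P) to the discs of radius $2\Delta$ centered on $\operatorname{Re}z=\xi_*$. This gives $M(\xi_*-\Delta)\le K_5$ for a constant $K_5$. By log-convexity,
$$\log\frac{\delta}{M(H)}\le\frac{H-\xi_*}{\Delta}\log\frac{K_5}{\delta}=O(H),$$
which contradicts $\Omega\log(1/\varepsilon)\to\infty$.

Hence $M(\xi_2)\le\delta$ eventually. Log-convexity now gives
$$M(\xi)\le\delta\,\big(M(H)/\delta\big)^{\xi_2/H}\longrightarrow0\qquad(2\xi_2\le\xi\le H).$$
Thus $U\to U_0$ on the real interval $0<s<1/(3\xi_2)$. Apply (P) to the RHP, mapped onto a disc centered at a point of this interval. The sequence is locally bounded, so Vitali's theorem gives $u_1\to u_0$ throughout the RHP. Each $u_1$ is zero-free, while $u_0$ has isolated zeros there. This contradicts Hurwitz's theorem. ∎

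Two converters which are always connected are covered by statement 1, with $2\mu$ in place of $\mu$. The obstruction in statement 2 is therefore caused by unplugging.

## VI. Discussion

The results separate the possible causes of lost regulation in the narrow-band regime.

- Better compensators cannot overcome the linear law while (15) is imposed.
- Certificates which use line strength, such as those of [3], [4], need not obey Theorem 2. Any certificate valid for all networks in Definition 2 must obey Theorem 1.
- In the two-converter setting, knowing the line and tuning the converters separately can change the constant in the exponent, but not its order.

The following limitations should be kept in mind.

- The model is linear and averaged, with one linearization point. The lower bounds persist under any stronger requirement which includes this model. The constructions are not claimed to tolerate different operating points or other load types.
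- Formula (14) is asymptotic. We do not determine $\varepsilon^*$ on wide bands.
- The constructions place no bound on compensator order or on sensitivity outside the band.

## VII. Conclusion

For identical buck converters with $C_f<g\tau$ in the model above, topology invariant stability imposes a Bode–Fano limit on regulation. We determined its narrow-band exponent and prefactor. Under the phase condition, the available bandwidth shrinks in proportion to the required sensitivity, whereas the optimal bandwidth shrinks only logarithmically. Finding the corresponding constant for mixed converter types and varying operating points remains open.

## Appendix: Rational Compensators

Call $\psi\in RH^\infty$ *strictly positive* if $\inf_\omega\operatorname{Re}\psi(j\omega)>0$.

**Lemma 5.** *Let $\psi\in RH^\infty$, $\beta_0>0$ and $\beta_1\in\mathbb R$. For each $N>0$ there is a real $\beta_2$ such that, for every $N'>0$,*
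$$\tilde\psi=\psi+(\beta_0-\psi(\infty))\frac{s}{s+N}+\frac{\beta_2s}{(s+N')^2}\tag{18}$$
*equals $\beta_0+\beta_1/s+O(s^{-2})$ at infinity, and $\tilde\psi(0)=\psi(0)$. If $N$ and then $N'$ are taken large, $\tilde\psi$ is arbitrarily close to $\psi$ on a given band. It is also strictly positive if $\psi$ is.*

*Proof.* The second term sets the value at infinity, and $\beta_2$ sets the next coefficient. On the imaginary axis, the third term has modulus at most $|\beta_2|/(2N')$. The second term tends to zero on bounded sets as $N\to\infty$. With $\theta=\omega^2/(\omega^2+N^2)$, the real part of the first two terms is
$$(1-\theta)\operatorname{Re}\psi+\theta\beta_0+\theta\big(\operatorname{Re}\psi-\psi(\infty)\big).$$
The last summand tends to zero uniformly in $\omega$. ∎

**Lemma 6.** *Let $r$ be analytic with positive real part in the RHP, and real on the positive real axis. Suppose that $r$ and $r_0$ are analytic near the closed band. For every $\eta>0$, there is a plug-and-play compensator whose function $\tilde r$ in (6) satisfies*
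$$\|\tilde r-r_0\|_\Omega\le\|r-r_0\|_\Omega+\eta .$$

*Proof.* For small $\lambda>0$, the function $r\big((s+\lambda)/(1+\lambda s)\big)$ is close to $r$ on the band. It is analytic with positive real part on the closed RHP and at infinity. A long Taylor polynomial of it in $(1-s)/(1+s)$ gives a strictly positive $r_1\in RH^\infty$ which is close to $r$ on the band.

Next put
$$r_2=r_1+(1-r_1(0))\frac{\lambda'}{s+\lambda'},$$
so that $r_2(0)=1$. As $\lambda'\to0$,
$$r_2-r_0=(r_1-r_0)\frac{s}{s+\lambda'}+o(1)$$
uniformly on the band. The error therefore increases by at most $o(1)$. With $\theta=\lambda'^2/(\omega^2+\lambda'^2)$, we also have $\operatorname{Re}r_2=(1-\theta)\operatorname{Re}r_1+\theta+o(1)$ uniformly on the imaginary axis. So $r_2$ is strictly positive.

Finally, expand
$$\sqrt{(F_\infty+1/\rho)/\kappa}-bs=b/2+\beta_1/s+O(s^{-2}).$$
Apply Lemma 5 to $r_2$ with $\beta_0=b/2$ and this $\beta_1$, and call the result $\tilde r$. Then $F=\kappa(bs+\tilde r)^2-1/\rho$ satisfies (2). It satisfies (4) because $\operatorname{Re}(bs+\tilde r)>0$ on the closed RHP. ∎

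## References

[1] S. Chevalier, F. M. Ibanez, K. Cavanagh, K. Turitsyn, L. Daniel, and P. Vorobev, "Network topology invariant stability certificates for DC microgrids with arbitrary load dynamics," arXiv:2011.06707.

[2] J. A. Belk, W. Inam, D. J. Perreault, and K. Turitsyn, "Stability and control of ad hoc DC microgrids," in *Proc. IEEE CDC*, 2016.

[3] K. Cavanagh, P. Vorobev, and K. Turitsyn, "Stability of DC networks with generic load models," arXiv:1803.01918.

[4] K. Laib, J. Watson, Y. Ojo, and I. Lestas, "Decentralized stability conditions for DC microgrids: Beyond passivity approaches," arXiv:2109.02708.

[5] A. Gorbunov, Y. Chen, P. Vorobev, J. Ma, and G. Verbic, "Dynamic passivity multipliers for plug-and-play stability certificates of converter-dominated grids," arXiv:2602.09150.

[6] A. Gorbunov et al., "Systematic SDP search for decentralized stability certificates," arXiv:2610.02904.

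[7] Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, "Passivity-based decentralized stability criterion and active-damping design for DC microgrids," arXiv:2611.30503.

[8] A. Yaermaimaiti, J. Wang, Y. Gu, and H. Xin, "The performance limit induced by nonminimum-phase zeros in heterogeneous multi-converter systems," arXiv:2604.12052.

[9] R. Pates and K. Yamamoto, "Sensitivity function trade-offs for networks with a string topology," arXiv:1809.07230.

[10] A. Tannenbaum, "Feedback stabilization of linear dynamical plants with uncertainty in the gain factor," *Int. J. Control*, vol. 32, 1980.

[11] W.-Y. Yan and B. D. O. Anderson, "The simultaneous optimization problem for sensitivity and gain margin," *IEEE Trans. Autom. Control*, vol. 35, pp. 558–563, 1990.

[12] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[13] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.*, vol. 249, 1950.

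[14] M. Gustafsson and D. Sjöberg, "Sum rules and physical bounds on passive metamaterials," *New J. Phys.*, vol. 12, 043046, 2010.

[15] D. Sarason, "Generalized interpolation in $H^\infty$," *Trans. Amer. Math. Soc.*, vol. 127, pp. 179–203, 1967.

[16] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.*, vol. 45, pp. 255–346, 1928.

[17] S. Lang, *Introduction to Complex Hyperbolic Spaces*. Springer, 1987.

[18] O. Lehto and K. I. Virtanen, "Boundary behaviour and normal meromorphic functions," *Acta Math.*, vol. 97, pp. 47–65, 1957.
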